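# Which Graph Classes Can Be Reconstructed from Noisy Random Subgraphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of an $n$-vertex graph from "traces" (unlabeled random induced subgraphs, possibly with edge noise) when the graph is promised to lie in a hereditary class $\mathcal X$. We show that polynomially many traces suffice if and only if, for large $n$, the class has fewer labeled $n$-vertex members than the Bell number $B_n$. Every other class requires $n^{\Omega(\log\log n)}$ traces. If $\mathcal X$ contains none of three classes that encode binary strings, then only three behaviors occur: the number of traces is polynomial, stretched exponential, or at least exponential. The last case occurs exactly when $\mathcal X$ has unbounded shrub-depth. We also obtain such a trichotomy for all subgraph-closed classes.

## I. Introduction

We ask what one must know about the structure of a graph in order to recover it from a small number of its random subgraphs. The sampling model is due to McGregor and Sengupta [1], [2].

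**Definition I.1 (Traces).** To draw a *trace* of $G$, keep each vertex independently with probability $p_v$ and take the induced subgraph. Then apply one of two kinds of noise, and erase the labels.

1. *Edge deletion model:* each edge survives independently with probability $p_e$.
2. *Edge flip model:* each vertex pair changes its status independently with probability $f_e$.

The parameters are known constants with $0<p_e\le1$ and $0\le f_e<1/2$. Unless stated otherwise, $0<p_v<1$. We say that *edge noise is present* if $p_e<1$ or $f_e>0$.

A graph class $\mathcal X$ is *hereditary* if it is closed under induced subgraphs. Let $\mathcal X_n$ be its set of graphs on vertex set $[n]$. Its *sample complexity* $T_{\mathcal X}(n)$ is the least number of traces from which some algorithm recovers every $G\in\mathcal X_n$, up to isomorphism, with probability at least $2/3$.

McGregor and Sengupta showed that $O(\log n)$ traces suffice for a uniformly random graph, whereas even 2-regular graphs can require $\exp(\Omega(n))$ [1], [2]. Thus a very simple class can be very hard. Gandikota, Grootveld and Yang [3] studied the recovery of the degree sequence from traces. To our knowledge, it has not been asked which classes are easy.

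Two neighboring problems enter the answer. The first is trace reconstruction of strings [4], whose sample complexity was recently shown to be at most quasipolynomial [5] and at least $n^{\Omega(\log\log n)}$ [6]. The second is reconstruction from the exact counts of small induced subgraphs, which has been studied for individual classes such as trees [7], [8].

### A. Our Results

The Bell number $B_n$ counts the partitions of $[n]$. Call $\mathcal X$ *below the Bell number* if $|\mathcal X_n|<B_n$ for all large $n$.

**Theorem I.1 (Polynomial Dichotomy).** *Let $\mathcal X$ be hereditary. If $\mathcal X$ is below the Bell number, then $T_{\mathcal X}(n)=n^{O(1)}$, and reconstruction takes polynomial time. Otherwise $T_{\mathcal X}(n)=n^{\Omega(\log\log n)}$.*

By an algorithm of Atminas, Collins, Foniok and Lozin [11], one can therefore decide from a finite list of forbidden induced subgraphs whether polynomially many traces suffice.

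We call the threshold graphs, the chain graphs and the co-chain graphs the three *string classes*. When none of them is contained in $\mathcal X$, we can say much more.

**Theorem I.2 (Trichotomy).** *Let $\mathcal X$ be hereditary and contain no string class.*

1. *If $\mathcal X$ is below the Bell number, then $T_{\mathcal X}(n)=n^{O(1)}$.*
2. *If $\mathcal X$ is not below the Bell number but has bounded shrub-depth, then for some $\varepsilon>0$,*
$$\exp(\Omega(n^{1/12}))\le T_{\mathcal X}(n)\le\exp(O(n^{1-\varepsilon})).$$
3. *If $\mathcal X$ has unbounded shrub-depth, then $T_{\mathcal X}(n)=\exp(\Omega(n))$.*

This covers every hereditary class that excludes some complete bipartite graph as a subgraph. The hypothesis cannot be dropped, since threshold graphs can have quasipolynomial sample complexity (Proposition V.1). For subgraph-closed classes, no hypothesis is needed.

**Corollary I.1 (Subgraph-Closed Classes).** *Let $\mathcal X$ be closed under subgraphs. If it contains all paths, then the bound of case 3 holds. If it omits a path but contains all star forests, then the bounds of case 2 hold. Otherwise the bound of case 1 holds.*

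The lower bounds of [2] concern $p_v=1$. In that setting the two noise models behave differently.

**Theorem I.3 (No Vertex Sampling).** *Let $p_v=1$ and let edge noise be present. Corollary I.1 holds in both models. Theorem I.1 holds in the edge flip model and fails in the edge deletion model.*

The main technical step is that graphs of bounded shrub-depth are distinguished by their induced subgraphs on $O(n^{1-\varepsilon})$ vertices (Theorem IV.1). We rely on structure theorems from [9]–[14]. The preprint [6] is needed only for string classes when there is no edge noise.

## II. Preliminaries

Some proofs are deferred to the appendices.

*1) Notation and Conventions:* We write $(x)_j=x(x-1)\cdots(x-j+1)$. The *distance* between two distributions is their total variation distance. If two non-isomorphic graphs in $\mathcal X_n$ have trace distributions at distance $\delta$, then $T_{\mathcal X}(n)\ge1/(3\delta)$. The *$k$-deck* of a graph is its multiset of unlabeled induced subgraphs on $k$ vertices. Together with $n$, it determines all smaller decks.

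A *$c$-flip* of a graph is a deterministic operation. Choose a coloring $\chi:V\to[c]$ and a symmetric 0/1 matrix $H$, and change the status of every pair $\{u,v\}$ with $H(\chi(u),\chi(v))=1$.

- A class is *cellular* if, for some $c$, each member is a $c$-flip of a graph whose components have at most $c$ vertices.
- Let $\mathcal S(0,m)$ be the graphs on at most $m$ vertices. Let $\mathcal S(d,m)$ be the $m$-flips of disjoint unions of graphs in $\mathcal S(d-1,m)$. A class has *bounded shrub-depth* if it lies in some $\mathcal S(d,m)$. This is equivalent to the definition by SC-depth in [12], since an $m$-flip is a composition of boundedly many subset complementations.
- Let $9P_t$ consist of nine disjoint paths, where $(i,j)\in[9]\times[t]$ is the $j$th vertex of the $i$th path. A *flipped $9P_t$* is a flip of it in which $(i,j)$ has color $j$. The color classes are called *layers*.

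*2) Structure of Hereditary Classes:* A *cluster graph* is a disjoint union of cliques. In a *star class*, the vertices of each graph split into centers and leaves, and each leaf is adjacent to at most one center. The centers form a clique or an independent set, and so do the leaves, which gives four classes. These five classes and their complements are the ten *partition classes*.

For a word $w\in\{\mathsf a,\mathsf b\}^n$, let $G_w$ be the graph on $[n]$ in which an $\mathsf a$-position $i$ and a $\mathsf b$-position $j$ are adjacent exactly when $i<j$. The remaining pairs are fixed in one of three ways:

- the positions of each letter form an independent set (*chain graphs*);
- the $\mathsf a$'s form a clique and the $\mathsf b$'s an independent set (*threshold graphs*);
- the positions of each letter form a clique (*co-chain graphs*).

We use the following known results.

**Theorem II.1 (Balogh, Bollobás and Weinreich [9], [10]; see also [11]).** *Let $\mathcal X$ be hereditary.*

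1. *If $\mathcal X$ is cellular, it is below the Bell number. Otherwise $|\mathcal X_n|\ge B_n$ for all large $n$.*
2. *If $\mathcal X$ contains no partition class and no string class, then for some $c$, every member is a $c$-flip of a graph of maximum degree at most $c$.*

**Theorem II.2 (Mählmann [13, Theorem 1.1]).** *A hereditary class has unbounded shrub-depth if and only if it contains a string class or contains a flipped $9P_t$ for every $t$.*

In [13], the string classes appear as the induced subgraphs of flipped half-graphs. The theorem is proved there with both $3P_t$ and $tP_t$, so it also holds with $9P_t$.

**Theorem II.3 (Ganian et al. [12]; see also [14], [15]).** *A hereditary class of bounded shrub-depth is defined by finitely many forbidden induced subgraphs. It is also* stable*: no first-order formula orders arbitrarily long sequences of tuples in its members. A class that excludes a path as a subgraph has bounded shrub-depth.*

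**Lemma II.1.** *A hereditary class that is not cellular contains a partition class, a string class, or a flipped $9P_t$ for every $t$.*

*3) Indistinguishability Bounds:* Let a finite group $\Gamma$ act on a finite set $\Omega$, and fix $p\in(0,1)$ and $p'\in[0,1]$. For $F\subseteq\Omega$, let $\nu_F$ be the law of the following random set. Draw $\gamma\in\Gamma$ uniformly. Then include each element independently, with probability $p'$ if it lies in $\gamma F$ and with probability $p$ otherwise. Put
$$a_F(S)=\Pr[S\subseteq\gamma F],\qquad \beta=\frac{(p-p')^2}{p(1-p)}.$$
The next lemma is a second-moment bound of the kind standard for planted models.

**Lemma II.2.** *Let $\mathcal D=\{S:a_F(S)\ne a_{F'}(S)\}$. The distance $\delta$ between $\nu_F$ and $\nu_{F'}$ satisfies*
$$4\delta^2\le\sum_{J\in\{F,F'\}}\ \sum_{S\in\mathcal D,\ S\subseteq J}\beta^{|S|}a_J(S).$$

**Lemma II.3.** *Let edge noise be present and $p_v\le1$. Let $B$ be an $n$-vertex graph whose vertices are split into one or two sides, each of size at least $n/3$. Suppose $B$ is invariant under the group $\Gamma$ of side-preserving permutations. Let $F,F'$ be sets of vertex pairs, each covering $O(\sqrt{\log n})$ vertices. In the edge deletion model, assume $F,F'\subseteq E(B)$.*

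*If $a_F(S)=a_{F'}(S)$ whenever $S$ covers at most $k$ vertices, then the traces of $B\triangle F$ and $B\triangle F'$ are at distance at most $n^{O(1)-k/3}$.*

*4) Parameter Ranges:* Our upper bounds hold for all $p_v\in(0,1]$. Edge noise can be added to a trace after it is drawn, so a lower bound without edge noise also holds with it. Likewise, a flip trace can be simulated from a deletion trace with $1-p_e=f_e/(1-f_e)$, by inserting each absent pair with probability $f_e$. Hence lower bounds for deletions carry over to flips.

## III. Reconstructing Cellular Graphs

Both of our upper bounds come from estimating subgraph counts so accurately that rounding makes them exact. Under edge noise, the estimator for a pattern grows exponentially with its number of edges, which can be quadratic in its number of vertices. We avoid this by using only sparse patterns.

**Lemma III.1 (Reconstruction via Decks).** *If non-isomorphic graphs in $\mathcal X_n$ have different $k$-decks, then Algorithm 1 reconstructs any $G\in\mathcal X_n$ from $n^{O(k)}$ traces with probability at least $1-1/n$.*

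For a graph $F$ on $[k]$, let $\mathrm{inj}(F,G)$ count the injections $[k]\to V(G)$ that send edges to edges. Set $(a,b)=(0,p_e)$ in the deletion model and $(a,b)=(f_e,1-2f_e)$ in the flip model.

> **Algorithm 1: Reconstruction by Counting**
>
> 1. For each graph $F$ on $[k]$ with at most $\ell=1+k\log_2n$ edges, and each trace with adjacency matrix $\tilde A$, compute
> $$Z_F=p_v^{-k}\sum_{\phi}\ \prod_{ij\in E(F)}\frac{\tilde A_{\phi(i)\phi(j)}-a}{b},$$
> where $\phi$ ranges over the injections of $[k]$ into the trace.
> 2. Average each $Z_F$ over the traces and round to the nearest integer.
> 3. Output a graph in $\mathcal X_n$ whose values $\mathrm{inj}(F,\cdot)$ are these integers.

### A. Analysis

*Proof of Lemma III.1.* We have $\mathbb EZ_F=\mathrm{inj}(F,G)$ and $|Z_F|\le(n/p_v)^kb^{-\ell}=n^{O(k)}$. There are at most $2^{k^2}$ patterns. By Hoeffding's inequality, $n^{O(k)}$ traces make every rounded value correct with probability at least $1-1/n$.

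It remains to show that these values determine $G$. We use a halving argument, in the spirit of [16], [17]. Let $G'\in\mathcal X_n$ be non-isomorphic to $G$. For $x\in\{0,1\}^{\binom{[k]}2}$, let $\mu(x)$ be the number of injective $k$-tuples with adjacency pattern $x$ in $G$, minus the number in $G'$. Then $\mu\neq0$, and its support has at most $2n^k$ points.

Repeatedly choose a coordinate that is not constant on the remaining support, and fix it to its less popular value. After at most $\ell$ steps, one support point remains. So $\mu$ has a nonzero sum on a subcube of codimension at most $\ell$. Expanding the indicator of this subcube into monomials gives a graph $F$ with at most $\ell$ edges such that
$$\mathrm{inj}(F,G)-\mathrm{inj}(F,G')=\sum_x\mu(x)\prod_{e\in E(F)}x_e\ne0.\qquad\blacksquare$$

**Theorem III.1.** *A cellular class can be reconstructed with polynomially many traces and in polynomial time.*

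*Proof.* We may enlarge the class to all $c$-flips of graphs with components of at most $c$ vertices. Such a graph is described by a flip matrix $H$ and a vector $x\in\mathbb N^D$. Here $x$ lists the multiplicities of the $D=D(c)$ types of $c$-colored connected graphs on at most $c$ vertices.

For every graph $F$, the number of induced copies of $F$ is a polynomial $P_{H,F}(x)$. Indeed, the copies that meet exactly $j_\tau$ components of each type $\tau$ number a constant times $\prod_\tau\binom{x_\tau}{j_\tau}$.

Fix $H$ and $H'$. By Hilbert's basis theorem, the ideal generated by all the polynomials $P_{H,F}(x)-P_{H',F}(x')$ is generated by finitely many of them. There are finitely many pairs $(H,H')$. So there is a $k=k(c)$ such that two graphs in the class with the same counts on at most $k$ vertices have the same counts for every $F$. Taking $F$ to be one of the two graphs shows that they are isomorphic.

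Now apply Lemma III.1. Since $k$ is constant and there are $O(n^D)$ descriptions to try, Algorithm 1 runs in polynomial time. ∎

## IV. Reconstructing Graphs of Bounded Shrub-Depth

**Theorem IV.1.** *For all $d,m$ there is an $\varepsilon>0$ such that non-isomorphic $n$-vertex graphs in $\mathcal S(d,m)$ have different $k$-decks for some $k=O(n^{1-\varepsilon})$.*

The plan is to undo the top flip and compare components by induction. The difficulty is that the flip is neither visible in the deck nor unique. We will define a bounded number of suitable flips in first-order logic, and then remove the quantifiers from their definitions.

We work with vertex-colored graphs. A *$q$-count of length $k$* is the number of $k$-tuples of vertices satisfying a first-order formula of quantifier rank at most $q$. The formula may have any size. A product of $q$-counts is a $q$-count whose length is the sum of the lengths. The $k$-deck determines all 0-counts of length at most $k$.

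The first lemma applies the Chebyshev polynomial argument behind approximate inclusion–exclusion [18]. A related argument recovers the degree sequence from small cards in [8].

**Lemma IV.1.** *Let $n\ge3$, $k\ge1$ and $K=2k+\lceil2\sqrt{nk}\ln n\rceil$. Two colored $n$-vertex graphs that agree in all $q$-counts of length at most $K$ also agree in all $(q+1)$-counts of length $k$.*

The second lemma makes the top flip definable. Similar replacements are used in [19].

**Lemma IV.2.** *For every $m$ there is an $m'$ with the following property. Every $G\in\mathcal S(d,m)$ with $d\ge1$ has a set $A$ of at most $3m$ vertices such that some flip of $G$, in which vertices are colored by their neighborhoods in $A$, is a disjoint union of graphs in $\mathcal S(d-1,m')$.*

Finally, we use a result of Ohlmann, Pilipczuk, Przybyszewski and Toruńczyk.

**Lemma IV.3 (Finitary Substitute Lemma [14, Lemma 1]).** *Let $\mathcal C$ be a stable class. Let $\psi$ be a first-order sentence that uses an extra relation symbol $R$ and is preserved under induced substructures. Suppose there is a formula $\varphi(\bar x;\bar y)$ such that in every $G\in\mathcal C$, some choice of parameters $\bar y$ defines a relation $R$ satisfying $\psi$. Then there is such a formula $\varphi'$ that, in addition, defines only a bounded number of different relations in each $G\in\mathcal C$ as its parameters vary.*

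*Proof of Theorem IV.1.* We show by induction on $d$ that any two non-isomorphic *colored* $n$-vertex graphs in $\mathcal S(d,m)$ differ in a 0-count of length $O(n^{1-\varepsilon})$, for some $\varepsilon=\varepsilon(d,m)\in(0,1)$. A count of length $n$ always separates them. This settles $d=0$ and lets us assume that $n$ is large. Now let $d\geq1$, take $m'$ from Lemma IV.2, and put $\varepsilon=\varepsilon(d-1,m')$ and $M=2^{3m}$.

*Step 1: Decorations.* For a symmetric relation $R$, let $G\oplus R$ be $G$ with the status of every pair $u\ne v$ in $R$ changed. Let $\psi$ assert three things:

- $R$ is symmetric;
- the matrix of $R$ has at most $M$ distinct rows;
- $G\oplus R$ is a disjoint union of graphs in $\mathcal S(d-1,m')$.

By Theorem II.3, $\psi$ can be written as a universal sentence, so it is preserved under induced substructures.

By Lemma IV.2, a single formula with parameters defines a relation satisfying $\psi$ in every graph of $\mathcal S(d,m)$ with at least two vertices. The parameters are the vertices of $A$, together with one pair of vertices for each entry of the flip matrix, chosen equal or unequal to encode that entry. Let $\varphi'$ be the formula given by Lemma IV.3.

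Call a tuple $\bar z=(\bar s,b_1,\dots,b_M)$ *valid* if $R=\varphi'(\cdot,\cdot\,;\bar s)$ satisfies $\psi$ and every vertex has the same $R$-row as some $b_i$. A valid tuple gives a *decoration* $(R,\kappa,\sim)$ of $G$. Here $\kappa(v)$ is the least such index $i$, and $u\sim v$ means that $u$ and $v$ lie in the same component of $G\oplus R$.

These components have bounded diameter, because a class of bounded shrub-depth excludes long induced paths. So validity, $R$, $\kappa$ and $\sim$ are all defined from $\bar z$ by formulas of quantifier rank at most some $q=q(d,m)$. Each graph has at least one decoration and at most a constant number of them, since each $R$ allows at most $M^M$ colorings $\kappa$.

*Step 2: Separating decorated graphs.* We claim that non-isomorphic decorated $n$-vertex graphs differ in a quantifier-free count of length $L=O(n^{1/(1+\varepsilon)})$, where the count may refer to the decoration.

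The value $R(u,v)$ is a function of $(\kappa(u),\kappa(v))$. If this function differs between the two graphs, a count of length 2 separates them. Otherwise, the two graphs $G\oplus R$ have different multisets of components, where components carry both the original colors and $\kappa$. Let $\mu(C)$ be the difference between the two multiplicities of the type $C$. Choose $C_0$ with $\mu(C_0)\neq0$ and with the largest possible size $s$. We give two separating counts.

First, count the $s$-tuples inside one $\sim$-class that enumerate a copy of $C_0$. Larger types cancel and smaller types contribute nothing. The two values therefore differ by $\mu(C_0)|\mathrm{Aut}(C_0)|\ne0$.

Second, at most $2\sqrt{2n}$ component sizes occur in the two graphs, and at most $2n/s$ types of size $s$ occur. For each such type $C_1\ne C_0$, induction gives a 0-count $f_{C_1}$ of length $O(s^{1-\varepsilon})$ that separates $C_1$ from $C_0$. Define
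$$P(C)=|C|\prod_{s'\ne s}\bigl(|C|-s'\bigr)\prod_{C_1}\bigl(f_{C_1}(C)-f_{C_1}(C_1)\bigr),$$
where $s'$ ranges over the sizes that occur. Then
$$\sum_C\mu(C)P(C)=\mu(C_0)P(C_0)\ne0.$$
On expanding $P$, its sum over the components of a graph becomes a linear combination of counts of tuples inside one $\sim$-class. These counts have length $O(\sqrt n+ns^{-\varepsilon})$, and one of them separates the two graphs.

The shorter of our two counts has length $O(n^{1/(1+\varepsilon)})$, as claimed.

*Step 3: Removing the decoration.* Let $G\not\cong G'$. Fix a decorated version $D$ of $G$, and let $D'_1,\dots,D'_r$ be all the decorated versions of $G'$, so $r=O(1)$. By Step 2, a count $g_j$ of length at most $L$ separates $D$ from $D'_j$. Writing $D_{\bar z}$ for the decorated graph given by $\bar z$, consider
$$\sum_{\bar z\text{ valid}}\ \prod_{j=1}^r\bigl(g_j(D_{\bar z})-g_j(D'_j)\bigr)^2.$$
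This is positive for $G$ and zero for $G'$. It is also a linear combination of $q$-counts of length $O(L)$, so one such $q$-count separates $G$ from $G'$.

Each application of Lemma IV.1 turns a separating count of length $O(n^{1-\eta})$ into one of length $O(n^{1-\eta/3})$ with smaller quantifier rank. After $q$ applications we have a separating 0-count of length $n^{1-\Omega(1)}$. ∎

## V. Lower Bounds for Non-Cellular Classes

We prove one lower bound for each obstruction in Lemma II.1. Throughout, $\mathcal X$ is hereditary and $n$ is large.

We need the classical pigeonhole solution of the Prouhet–Tarry–Escott problem. For large $k$ and $m=k^3$, there are at least $2^m$ subsets of $[2m]$ of size $m$. There are at most $(2m)^{k(k+1)}<2^m$ possible vectors of their first $k$ power sums. So there are distinct sets $\{\delta_1,\dots,\delta_m\}$ and $\{\delta_1',\dots,\delta'_m\}$ in $[2m]$ such that
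$$\text{every symmetric polynomial of degree at most }k\text{ agrees on }\delta\text{ and }\delta'.\tag{1}$$

**Lemma V.1.** *If $\mathcal X$ contains a partition class, then $T_{\mathcal X}(n)=\exp(\Omega(n^{1/12}))$.*

*Proof.* We may assume that there is no edge noise. Sampling then commutes with complementation, so it suffices to treat cluster graphs and the four star classes. Let $p=p_v$, $p'=0$ and $D=\lceil8(1+\beta)m^3\rceil$. Take the largest $k$ with $m(D+1)+2\le n$, so that $k=\Theta(n^{1/12})$.

Let $\Omega$ consist of $m$ groups of $D$ vertices. In a base graph $B$, each group is a clique (for cluster graphs) or the set of leaves of one center (for a star class). Let $F$ contain $\delta_i$ vertices of the $i$th group, and define $F'$ from $\delta'$ in the same way. By (1), $|F|=|F'|$. Add one more group to $B$, outside $\Omega$, so that $G=B-F$ and $G'=B-F'$ have $n$ vertices. These graphs are non-isomorphic, since their multisets of clique sizes, or of degrees, differ.

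Let $\Gamma$ permute the $m$ groups, along with their centers, and the vertices within each group. It acts by automorphisms of $B$, and the vertices outside $\Omega$ are sampled in a $\Gamma$-invariant way. So a trace of $G$ is obtained from a sample of $\nu_F$ by a randomized map that does not depend on $F$.

If $S$ has $s_i$ vertices in the $i$th group, then
$$a_F(S)=\frac1{m!}\sum_{\pi\in S_m}\prod_{i=1}^m\frac{(\delta_{\pi(i)})_{s_i}}{(D)_{s_i}}\le\Bigl(\frac{2m}D\Bigr)^{|S|}.$$
This is a symmetric polynomial in $\delta$ of degree at most $|S|$. By (1), $a_F(S)=a_{F'}(S)$ when $|S|\le k$. Since $|F|\le2m^2$, the right side of Lemma II.2 is at most
$$2\sum_{j>k}\bigl(4\beta m^3/D\bigr)^j\le2^{1-k}.\qquad\blacksquare$$

For string classes, we encode a word $y\in\{\mathsf a,\mathsf b\}^v$ as
$$w(y)=\mathsf a^{L}\,\bigl(\mathsf b\,y\,\mathsf a^{v+2}\bigr)\,\mathsf b^{L'},$$
where $L+L'=n-2v-3$, $L-L'\in\{0,1\}$ and $L'\ge1$. The bracketed part is the *middle block*.

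**Claim V.1.** *In each string class, the isomorphism type of $G_{w(y)}$ determines $y$.*

**Lemma V.2.** *If $\mathcal X$ contains a string class, then $T_{\mathcal X}(n)=n^{\Omega(\log\log n)}$. When edge noise is present, this also holds for $p_v=1$.*

*Proof.* First suppose that there is no edge noise, and take $v=\lfloor n/4\rfloor$. From a random subsequence of $y$, we can simulate a random subsequence $\tilde w$ of $w(y)$, and $G_{\tilde w}$ is a trace of $G_{w(y)}$. By Claim V.1, reconstructing the graph reconstructs $y$. By [6], for every fixed deletion probability in $(0,1)$, worst-case reconstruction of a binary word of length $v$ with fixed positive success probability requires $v^{\Omega(\log\log v)}$ traces.

Now suppose that edge noise is present. Define the Thue–Morse words by
$$y_0=\mathsf a,\quad y_0'=\mathsf b,\quad y_{j+1}=y_jy'_j,\quad y'_{j+1}=y'_jy_j.$$
By induction, $y_k$ and $y'_k$ are distinct and contain each word of length at most $k$ equally often as a subsequence [20]. The same is then true of the corresponding middle blocks. Take $k=\lfloor\frac12\log_2\log_2n\rfloor$, so that these blocks have length $O(\sqrt{\log n})$.

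Let $B$ be the graph of the word with the same letters as $w(y_k)$ but with every $\mathsf a$ before every $\mathsf b$. Its two sides are the two letters. Then $G_{w(y_k)}\cong B-F$, where $F$ consists of the pairs of the middle block in which a $\mathsf b$ precedes an $\mathsf a$. Define $F'$ from $y_k'$ in the same way.

Up to a factor independent of $F$, the value $a_F(S)$ counts the side-preserving injections of the vertices of $S$ into the middle block that map $S$ into $F$. Group these injections by the subsequence spelled by their image. This shows that $a_F(S)=a_{F'}(S)$ when $S$ covers at most $k$ vertices. Lemma II.3 and Claim V.1 complete the proof. ∎

The last bound adapts the cut-and-swap coupling that [1], [2] use for cycles.

**Lemma V.3.** *If $\mathcal X$ contains a flipped $9P_t$ for every $t$, then $T_{\mathcal X}(n)=\exp(\Omega(n))$. When edge noise is present, this also holds for $p_v=1$.*

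*Proof.* Write $n=9t-2-r$ with $0\le r\le8$. From a flipped $9P_t$ in $\mathcal X$, delete $(1,1)$ and the last $r$ vertices of path 9. Obtain $G$ by also deleting $(1,t)$, and $G'$ by instead deleting $(2,t)$.

We first show that $G\not\cong G'$. Every layer retains at least seven vertices. Call two vertices *similar* if at most four other vertices are adjacent to exactly one of them.

- If their layers have equal rows in the flip matrix, only path neighbors can distinguish them, so they are similar.
- If the rows differ at some layer, then at least five vertices of that layer lie on neither of their paths and distinguish them. So they are not similar.

Thus the similarity classes are the unions of layers with equal rows. A vertex has at most two path neighbors among the at least six other vertices of any such class, so a majority vote reveals the flip. The unflipped linear forest is therefore an isomorphism invariant. Its first two paths have $t-2$ and $t$ vertices in $G$, and $t-1$ vertices each in $G'$, while the other paths agree. Hence $G\not\cong G'$.

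For $2\le i\le t-2$, let $\sigma_i$ exchange paths 1 and 2 in all layers after the $i$th. It maps $V(G)$ onto $V(G')$. It preserves adjacency except on the set $Q_i$ of four pairs between $\{(1,i),(2,i)\}$ and $\{(1,i+1),(2,i+1)\}$. Exactly two pairs of $Q_i$ are edges.

If $p_v<1$, assume there is no edge noise, and call $i$ a *break* if neither $(1,i)$ nor $(2,i)$ is sampled. If $p_v=1$, assume the deletion model, and call $i$ a *break* if both edges of $Q_i$ are deleted. In either case, breaks occur independently with some constant probability $\rho>0$.

The map $\sigma_i$ is a probability-preserving bijection between the outcomes for $G$ and for $G'$ whose first break is $i$, and matched outcomes give isomorphic traces. The distance is therefore at most $(1-\rho)^{t-3}$. ∎

*Proof of Theorems I.1 and I.2.* By Theorem II.1, being below the Bell number is the same as being cellular. Theorem III.1 handles these classes. For all other classes, Lemma II.1 and Lemmas V.1–V.3 give the lower bound in Theorem I.1.

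In case 2 of Theorem I.2, Theorem II.2 rules out flipped paths. So $\mathcal X$ contains a partition class, and Lemma V.1 gives the lower bound. The upper bound follows from Theorem IV.1 and Lemma III.1, after decreasing $\varepsilon$. Case 3 follows from Theorem II.2 and Lemma V.3. ∎

*Proof of Corollary I.1.* If $\mathcal X$ contains all paths, then it contains every $9P_t$, and Lemma V.3 applies. Otherwise $\mathcal X$ has bounded shrub-depth, and Theorem IV.1 applies. If it contains all star forests, Lemma V.1 applies as well.

If it omits a star forest, then it contains no partition class, because each partition class has every star forest as a subgraph of some member. By Lemma II.1 and Theorem II.2, $\mathcal X$ is then cellular. ∎

Finally, string classes can fall strictly between the cases of Theorem I.2.

**Proposition V.1.** *For $p_v>1/2$ and no edge noise, the sample complexity of threshold graphs is superpolynomial and at most $\exp((\log n)^{O(1)})$.*

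## VI. Conclusion

Polynomial sample complexity ends exactly at the Bell number. Among hereditary classes that contain no string class, subexponential sample complexity ends exactly where shrub-depth becomes unbounded.

We have not determined the second boundary for classes that do contain a string class. For example, we do not know whether cographs require $\exp(\Omega(n))$ traces. We have also made no attempt to optimize the exponents in case 2 of Theorem I.2. For edge deletions with $p_v=1$, the polynomial classes form a strictly larger family, which remains to be described.

## Appendix A: Omitted Proofs from Section II

*Proof of Lemma II.1.* Suppose the class contains no partition class and no string class. By Theorem II.1, its members are $c$-flips of graphs of maximum degree at most $c$. Since the class is not cellular, these graphs have arbitrarily large components, and hence arbitrarily long induced paths.

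A long enough induced path contains $9c^t$ disjoint, mutually non-adjacent copies of $P_t$. Nine of them have the same color sequence. After the flip, these nine induce a flipped $9P_t$. ∎

*Proof of Lemma II.2.* Identify subsets of $\Omega$ with points $x\in\{0,1\}^\Omega$. Under the product Bernoulli$(p)$ measure, the functions
$$\xi_S=\prod_{e\in S}\frac{x_e-p}{\sqrt{p(1-p)}}$$
are orthonormal. Put $\lambda=(p'-p)/\sqrt{p(1-p)}$, so that $\lambda^2=\beta$. With respect to this measure, $\nu_F$ has density
$$\mathbb E_\gamma\prod_{e\in\gamma F}(1+\lambda\xi_{\{e\}})=\sum_S\lambda^{|S|}a_F(S)\,\xi_S.$$
Cauchy–Schwarz and Parseval give
$$4\delta^2\le\sum_{S\in\mathcal D}\beta^{|S|}\bigl(a_F(S)^2+a_{F'}(S)^2\bigr).$$
Both $\mathcal D$ and $a_F$ are $\Gamma$-invariant, so
$$\sum_{S\in\mathcal D}\beta^{|S|}a_F(S)^2=\mathbb E_\gamma\sum_{S\in\mathcal D,\,S\subseteq\gamma F}\beta^{|S|}a_F(S)=\sum_{S\in\mathcal D,\,S\subseteq F}\beta^{|S|}a_F(S).$$
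The same holds for $F'$. ∎

*Proof of Lemma II.3.* Vertex sampling can be applied last, so assume $p_v=1$. For deletions, take $\Omega=E(B)$ and $(p,p')=(p_e,0)$, and record the surviving edges. For flips, let $\Omega$ be the set of all pairs, take $(p,p')=(f_e,1-f_e)$, and record the pairs on which the trace differs from $B$. In both cases, the unlabeled trace of $B\triangle F$ is a fixed function of a sample from $\nu_F$.

Let $F$ and $F'$ each cover at most $u=O(\sqrt{\log n})$ vertices. If $S$ covers $j$ vertices, then $a_F(S)$ and $a_{F'}(S)$ are at most $(3u/n)^j$. Lemma II.2 gives
$$4\delta^2\le2(1+\beta)^{u^2}(3u/n)^k\le n^{O(1)-2k/3}.\qquad\blacksquare$$

## Appendix B: Omitted Proofs from Section IV

*Proof of Lemma IV.1.* A formula of rank at most $q+1$ is a Boolean combination of formulas $\forall z\,\neg\theta(\bar x,z)$, where $\theta$ has rank at most $q$. Its indicator is a linear combination of indicators of conjunctions of these, and each conjunction again has this form. So it suffices to treat one such formula.

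Let $c(\bar x)$ be the number of $z$ satisfying $\theta(\bar x,z)$. For $0\le j\le n$, let $\alpha_j$ be the number of $k$-tuples with $c(\bar x)=j$ in the first graph, minus the number in the second. Then $\sum_j|\alpha_j|\le2n^k$, and we must show that $\alpha_0=0$.

The sum $\sum_{\bar x}c(\bar x)^i$ is a $q$-count of length $k+i$. Hence $\sum_j\alpha_jP(j)=0$ for every polynomial $P$ of degree at most $K-k$.

If $k\ge n$, take $P(z)=\prod_{i=1}^n(1-z/i)$. Otherwise, let $\mathsf T$ be the Chebyshev polynomial of degree $K-2k$, and take
$$P(z)=\prod_{i=1}^k\Bigl(1-\frac zi\Bigr)\cdot\frac{\mathsf T\bigl(\frac{n+k-2z}{n-k}\bigr)}{\mathsf T\bigl(\frac{n+k}{n-k}\bigr)}.$$
The denominator is at least
$$\frac12\left(\frac{\sqrt n+\sqrt k}{\sqrt n-\sqrt k}\right)^{K-2k}\ge\frac12e^{2(K-2k)\sqrt{k/n}}\ge\frac12n^{4k}.$$
Thus $P(0)=1$, $P(j)=0$ for $1\le j\le k$, and $|P(j)|\le2n^{-3k}$ for $k<j\le n$. It follows that $|\alpha_0|\le4n^{-2k}<1$. Since $\alpha_0$ is an integer, it is zero. ∎

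*Proof of Lemma IV.2.* Write $G$ as a flip $(\chi,H)$ of a disjoint union of *parts* from $\mathcal S(d-1,m)$. Vertices $u,v$ in different parts are adjacent exactly when $H(\chi u,\chi v)=1$.

For each color, put into $A$ as many vertices of that color from distinct parts as possible, up to three. Call a color *wide* if it contributes three. Let $U$ be the union of the parts that meet $A$. Every vertex outside $U$ has a wide color. The *blocks* are $U$ and the remaining parts.

Write $u\equiv u'$ if $u$ and $u'$ have the same neighborhood in $A$. We have two facts.

1. If $u\equiv u'$ and $c$ is wide, then $H(\chi u,c)=H(\chi u',c)$. Indeed, $H(\chi u,c)$ is the majority of the adjacencies of $u$ to the three representatives of $c$.
2. If $v\equiv v'$ and $v,v'\notin U$, then $H(\chi v,c)=H(\chi v',c)$ for every color $c$ that occurs. Indeed, $c$ has a representative, and it lies in a different part from both $v$ and $v'$.

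Let $(u,v)$ and $(u',v')$ each join two different blocks, with $u\equiv u'$ and $v\equiv v'$. Each pair has at most one end in $U$. Up to symmetry, either $v,v'\notin U$ or $v,u'\notin U$. In both cases,
$$H(\chi u,\chi v)=H(\chi u',\chi v)=H(\chi u',\chi v').$$
The first equality is fact 1. The second is fact 2 in the first case and fact 1 in the second.

So adjacency between blocks depends only on the $\equiv$-classes, and a flip along these classes removes all edges between blocks. Each block is then a flip, with boundedly many colors, of a disjoint union of at most $3m$ graphs in $\mathcal S(d-1,m)$. If $d=1$, it has at most $3m^2$ vertices. If $d\ge2$, merging this flip with the top flips of those graphs shows that it lies in $\mathcal S(d-1,m')$ for some $m'=m'(m)$. ∎

## Appendix C: Omitted Proofs from Section V

*Proof of Claim V.1.* In the threshold case, a position is adjacent to all later positions if it is an $\mathsf a$, and to none if it is a $\mathsf b$. Repeatedly removing a dominating or isolated vertex reads off every letter except the last.

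In the chain case, the graph is connected and bipartite, and the $\mathsf a$'s form the larger side. The degree of each $\mathsf a$ is the number of $\mathsf b$'s after it, so these degrees determine the word.

In the co-chain case, the only nontrivial component of the complement is the middle block. It is connected and bipartite, with the $\mathsf a$'s as its larger side. Their degrees again determine the block. ∎

*Proof of Proposition V.1.* The lower bound is Lemma V.2. For the upper bound, note that a nonempty threshold graph corresponds bijectively to its word with the last letter removed.

Let $x\in\{\mathsf a,\mathsf b\}^{n-1}$ correspond to $G$, and let $\mathcal L_x$ be the law of a random subsequence of $x$. Let $\partial$ be the linear operator on signed measures that removes the last letter of a word and discards the empty word. Conditioning on whether the last vertex is sampled shows that the nonempty traces of $G$ have measure $p_v\mathcal L_x+(1-p_v)\partial\mathcal L_x$.

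The operator $\partial$ is an $\ell_1$-contraction. So the trace laws for $x\neq x'$ differ in $\ell_1$ by at least $(2p_v-1)\|\mathcal L_x-\mathcal L_{x'}\|_1$. By [5], strings can be reconstructed from $\exp((\log n)^{O(1)})$ traces at any fixed retention probability, so this difference is at least $\delta=\exp(-(\log n)^{O(1)})$. Pairwise tests among the $2^{n-1}$ candidates then succeed with $O(n/\delta^2)$ traces. ∎

*Proof of Theorem I.3.* The upper bounds and Lemmas V.2 and V.3 already cover $p_v=1$. It remains to treat the partition classes.

*Subgraph-closed classes.* Only star forests are needed. A deletion trace of a star forest is determined by $n$ and by the number of leaves that remain attached to each center. The proof of Lemma V.1 therefore applies with $p=p_e$. The bound carries over to flips by simulation.

*Edge flips.* Flip noise commutes with complementation, so consider cluster graphs and star classes. Take $k=\lfloor\log\log n\rfloor$ and $\delta,\delta'$ as in (1).

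- For cluster graphs, let $B$ be edgeless with one side, and let $F$ consist of disjoint cliques of sizes $\delta_i$.
- For a star class, let $B$ have $\lfloor n/2\rfloor$ centers and $\lceil n/2\rceil$ leaves, with no edges between these two sides. Let $F$ attach $\delta_i$ private leaves to the $i$th center for $i\le m$.

Define $F'$ from $\delta'$ in the same way. The graphs $B\triangle F$ and $B\triangle F'$ lie in the class and have different multisets of clique sizes or of degrees. Each of $F,F'$ covers $O(k^6)$ vertices. If $S$ covers at most $k$ vertices, then $a_F(S)$ is a symmetric polynomial in $\delta$ of degree at most $k$. Lemma II.3 now gives the bound $n^{\Omega(\log\log n)}$.

*Edge deletions.* There are exactly $B_n$ cluster graphs on $[n]$, so this class is not below the Bell number. Suppose $G$ has $m_s$ cliques of size $s$, and let $N_s\le n$ be the number of $s$-vertex components in a trace. Then
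$$\mathbb EN_s=\sum_{s'\ge s}m_{s'}c_{s',s},$$
where $c_{s',s}$ is the expected number of $s$-vertex components of $\mathcal G(s',p_e)$. The diagonal entry $c_{s,s}$ is the probability that $\mathcal G(s,p_e)$ is connected, which is at least a constant $c>0$.

With $O(n^2\log n)$ traces, we estimate every $\mathbb EN_s$ to within $c/3$ with high probability. Solving for $m_n,m_{n-1},\dots,m_1$ in turn, and rounding at each step, recovers $G$. ∎
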